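# Aggregating Interpretations of Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties who agree on every attack and support in a debate may still disagree, support by support, on whether it is deductive or necessary. We ask when a unanimous aggregation rule can choose one interpretation per support and, whatever the attacks, preserve the parties' common extensions in Bipolar Assumption-based Argumentation (ABA). For the admissible and set-stable semantics, an anonymous independent rule exists if and only if no component of the support graph has more than one cycle. The monotonic such rules are majority votes with phantom voters. The same existence criterion holds for rules that consult all votes within distance $r$ of each support, provided that the girth is at least $2r+2$. Given at least four supports, only dictatorships among independent rules preserve preferred, ideal, well-founded or complete extensions, except for complete extensions on stars.

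## 1 Introduction

In Bipolar Argumentation, a support from $u$ to $v$ can be read in two opposite ways [4]. It is *deductive* if accepting $u$ commits one to $v$ [2], and *necessary* if accepting $v$ commits one to $u$ [18]. Bipolar ABA [7] expresses both, by the rules $v\leftarrow u$ and $u\leftarrow v$. For this reason Lauren, Belardinelli and Toni [14] chose it for opinion aggregation: each party can fix its own interpretation before the vote. They identify nomination, which pools all rules, as the only quota rule that preserves admissible and set-stable extensions in general.

However, when two parties read a support differently, nomination adopts both rules. It thereby makes the two arguments equivalent, which neither party believes. This suggests a question: *if the parties differ only on what the supports mean, can they fairly settle on one meaning for each, without losing the extensions they share?*

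To our knowledge this question has not been studied. The journal version [8] of [14] also concerns quota and oligarchic rules. Chen and Endriss [6] aggregate attacks only. Chen [5] aggregates supports, but under an interpretation common to all agents, and obtains dictatorship results for neutral independent rules.

Our contribution is threefold. Throughout, rules are unanimous and must work for every debate with a given support graph, including debates with further arguments that occur in no support.

Firstly, we characterise the independent rules that preserve admissible or set-stable extensions. An anonymous one exists exactly on *pseudoforests*, the graphs with at most one cycle per component. We describe and count the monotonic anonymous ones. On all other graphs, we determine exactly which supports must be left to a dictator.

Secondly, we weaken independence, an escape route proposed in [5]. Suppose that the decision on a support may use all votes within distance $r$. If the girth is at least $2r+2$, every such rule preserving admissible or set-stable extensions can be replaced by an independent one with the same symmetries among agents. For $r\ge2$, this fails at girth $2r$.

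Thirdly, we settle the other four semantics of [14] for independent rules on all graphs with at least four supports.

Our analysis of independent rules uses the intersection property of Nehring and Puppe [17], its form for quotas [10], and propagation and ultrafilter arguments as in [11, 12]. Phantom voters are due to Moulin [16]. Dependence on a set of relevant issues was studied in judgement aggregation by Dietrich [9]. Our treatment of it adapts the game method of Marks [15], which was brought to distributed computing in [3] and is related to lower bounds for sinkless orientation [1]. There, games show that no local algorithm exists. Here local rules always exist, namely dictatorships, and the games extract an independent rule from a local one.

**Structure of the Paper.** Section 2 recalls Bipolar ABA and models interpretations as orientations of a graph. Section 3 introduces aggregation rules and their axioms. Section 4 contains the preservation results, and Section 5 lists what remains open.

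## 2 Bipolar ABA

**Definition 1** [7]. A *Bipolar ABA framework* has a finite set $\mathcal A$ of assumptions, a contrary $\overline\alpha$ for each $\alpha\in\mathcal A$, and a set of rules of the forms $\beta\leftarrow\alpha$ and $\overline\beta\leftarrow\alpha$, with $\alpha,\beta\in\mathcal A$.

We take contraries to be distinct sentences outside $\mathcal A$. The *closure* $Cl(\Delta)$ of $\Delta\subseteq\mathcal A$ consists of the assumptions derivable from $\Delta$, and $\Delta$ is *closed* if $Cl(\Delta)=\Delta$. The set $\Delta$ *attacks* $\beta$ if $\overline\beta$ is derivable from $\Delta$, and attacks a set if it attacks one of its members. It is *conflict-free* if it does not attack itself. It *defends* $\alpha$ if it attacks every closed set that attacks $\alpha$. Table 1 lists the semantics.

**Table 1: Semantics, for $\Delta\subseteq\mathcal A$.**

| Semantics | Condition on $\Delta$ |
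|---|---|
| Admissible | closed, conflict-free, and defends its members |
| Set-stable | closed, conflict-free, and attacks $Cl(\beta)$ for all $\beta\notin\Delta$ |
| Preferred | maximal among admissible sets |
| Complete | admissible, and contains all that it defends |
| Well-founded | the intersection of the complete extensions |
| Ideal | maximal among admissible sets included in all preferred extensions |

**Definition 2.** A *support graph* is a finite simple undirected graph $G=(V,E)$ with at least one edge and no isolated vertices. A *debate* on $G$ is a finite set $\mathcal A\supseteq V$ with an irreflexive attack relation $Att$. A *reading* $D$ is an orientation of $G$. A debate and a reading give the framework with rules
$$\{\overline\beta\leftarrow\alpha:(\alpha,\beta)\in Att\}\ \cup\ \{v\leftarrow u: uv\in D\}.$$

Here $uv$ is the arc with tail $u$ and head $v$. If $u$ supports $v$, then $uv$ is the deductive interpretation and $vu$ the necessary one. We write $-a$ for the reverse of an arc $a$, and $In(v)$ for the set of all arcs of $G$ with head $v$. The vertex $v$ is a *sink* of $D$ if $In(v)\subseteq D$. The *girth* of $G$ is the length of a shortest cycle, and is infinite for forests.

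Let $\Delta^+=\{\beta:(\alpha,\beta)\in Att\text{ for some }\alpha\in\Delta\}$. This set does not depend on the reading.

**Lemma 1.** *Under a reading $D$, the set $Cl(\beta)$ consists of the assumptions reachable from $\beta$ in $D$. A set is closed iff no arc of $D$ leaves it. A closed set $\Delta$ attacks exactly the members of $\Delta^+$. It defends $\alpha$ iff $Cl(\beta)$ meets $\Delta^+$ for every $(\beta,\alpha)\in Att$.*

*Proof.* A derivation is a directed path, possibly followed by one attack. A closed set attacks $\alpha$ iff it contains some $\beta$ with $(\beta,\alpha)\in Att$. It then includes $Cl(\beta)$, which is itself a closed attacker of $\alpha$. ∎

**Example 1.** Consider five arguments.

- $A$: The drug is effective.
- $B_j$, for $j=1,2,3$: Trial $j$ shows a real benefit.
- $Z$: The measured effects are artefacts of the equipment.

Each $B_j$ supports $A$, $A$ attacks $Z$, and $Z$ attacks each $B_j$. Expert $i\in\{1,2,3\}$ reads the support from $B_i$ as necessary and the other two as deductive. For her, $Cl(A)=\{A,B_i\}$, so $\{Z\}$ is admissible and set-stable. Yet each support is deductive for a majority. In the majority reading $Cl(A)=\{A\}$, and $\{Z\}$ is neither admissible nor set-stable.

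## 3 Social Choice for Interpretations of Support

Fix a support graph $G$ and agents $N=\{1,\dots,n\}$, with $n\ge2$. A *profile* $\mathbf D=(D_1,\dots,D_n)$ gives a reading for each agent, and agent $i$ *holds* the arcs in $D_i$. The *ballot* on an edge is the list of the $n$ directions given to it. Any assignment of ballots to edges is a profile.

**Definition 3.** An *aggregation rule* $F$ maps profiles to readings, and is always assumed *unanimous*: it adopts every arc held by all agents. It *preserves* a semantics if, for every debate on $G$ and every profile $\mathbf D$, a set that is an extension under each $D_i$ is an extension under $F(\mathbf D)$.

The *distance* between two edges is their distance in the line graph, so adjacent edges are at distance 1.

**Definition 4.**

- A *symmetry* of $F$ is a permutation of the agents that never changes the outcome. $F$ is *anonymous* if every permutation is a symmetry.
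- $F$ is *$r$-local* if the direction it gives to an edge depends only on the ballots at distance at most $r$ from that edge. It is *independent* if it is 0-local.
- Agent $d$ *dictates* an edge if $F(\mathbf D)$ always agrees with $D_d$ on it. $F$ is a *dictatorship* if one agent dictates all edges.

An independent rule is described by its *winning coalitions*. Let $W_a$ be the family of sets $C\subseteq N$ such that $a$ is adopted when exactly the agents in $C$ hold it. Then $N\in W_a$, $\emptyset\notin W_a$, and
$$C\in W_a\iff N\setminus C\notin W_{-a}.\tag{1}$$
Conversely, any such families define an independent rule. The rule is *monotonic* if each $W_a$ is closed under supersets. Agent $d$ dictates the edge of $a$ iff $W_a=W^d$, where $W^d=\{C\subseteq N:d\in C\}$.

**Definition 5.** A set $P$ of arcs is *backed* by an independent rule if $\bigcap_{a\in P}C_a\neq\emptyset$ for every choice of coalitions $C_a\in W_a$.

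Subsets of backed sets are backed, because $N$ is always winning. If $P$ is backed and $P\subseteq F(\mathbf D)$, then a single agent holds all of $P$. We also need two standard facts.

**Lemma 2.**

*(i) If $a\ne b$ and $\{a,b\}$ is backed, then $W_a\subseteq W_{-b}$.*

*(ii) Let a family $W$ contain exactly one of $C$ and $N\setminus C$, for each $C\subseteq N$. If any three members of $W$, not necessarily distinct, intersect, then $W=W^d$ for some $d$.*

*Proof.* (i) If $C\in W_a\setminus W_{-b}$, then $N\setminus C\in W_b$ by (1), and these two coalitions are disjoint.

(ii) If $B,C\in W$, then $N\setminus(B\cap C)\notin W$, so $B\cap C\in W$. Hence $\bigcap W$ belongs to $W$ and contains some $d$. If $d\in C$, then $N\setminus C\notin W$, so $C\in W$. ∎

## 4 Preservation Results

### 4.1 Admissible and Set-stable Extensions

Say that $F$ *creates no sinks* if every sink of $F(\mathbf D)$ is a sink of some $D_i$. The majority rule in Example 1 creates the sink $A$.

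**Lemma 3.** *A rule, independent or not, that preserves admissible or set-stable extensions creates no sinks.*

*Proof.* Add to $V$ an assumption $z_v$ for each $v\in V$. Let $v$ attack $z_v$, and let $z_v$ attack every assumption other than $v$ and itself. Under every reading, $\{z_v\}$ is closed and conflict-free. By Lemma 1, it is admissible iff $Cl(v)\ne\{v\}$, and likewise set-stable iff $Cl(v)\neq\{v\}$. So if $v$ is a sink for no agent, it is not a sink of the outcome. ∎

Defence involves chains of supports of any length. Nevertheless, for independent rules this test at single vertices is also sufficient.

**Theorem 1.** *For an independent rule $F$, the following are equivalent.*

*(a) $F$ preserves admissible extensions.*

*(b) $F$ preserves set-stable extensions.*

*(c) $F$ creates no sinks.*

*(d) $In(v)$ is backed for every $v\in V$.*

*Proof.* Each of (a) and (b) implies (c), by Lemma 3.

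Assume (c), and take $C_a\in W_a$ for $a\in In(v)$. In a profile where exactly $C_a$ holds each such $a$, the vertex $v$ is a sink of the outcome. So it is a sink for some agent, who lies in every $C_a$. This gives (d).

Assume (d), and fix a profile $\mathbf D$. We first prove a claim.

*Claim. If $X\subseteq V$ induces a connected subgraph and is closed under $F(\mathbf D)$, then $X$ is closed under some $D_i$.*

Suppose instead that each $D_i$ has an arc $x_iy_i$ with $x_i\in X$ and $y_i\notin X$. Fix a spanning tree $T$ of $G[X]$. Obtain $D_i'$ from $D_i$ by directing the edges of $T$ towards $x_i$, and let $D'=F(D_1',\dots,D_n')$. By independence, no arc of $D'$ leaves $X$. Since $T$ has $|X|-1$ edges, some $v\in X$ is the tail of no arc of $D'$ on $T$.

Let $P\subseteq In(v)$ consist of the arcs that lie on $T$ or come from outside $X$. Then $P\subseteq D'$ and $P$ is backed, so $P\subseteq D_i'$ for some $i$. But $D_i'$ has an arc on $T$ leaving $v$ if $v\ne x_i$, and has the arc $vy_i$ if $v=x_i$. This contradiction proves the claim.

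Apply the claim to the closure of $\beta\in V$ under $F(\mathbf D)$. It shows that this closure includes the closure of $\beta$ under some $D_i$. The same holds trivially for $\beta\notin V$.

Now let $\Delta$ be admissible for all agents, or set-stable for all agents. All agents direct the edges between $\Delta$ and its complement into $\Delta$, so $\Delta$ is closed in the outcome. It is then conflict-free, since $\Delta\cap\Delta^+=\emptyset$. By Lemma 1, each remaining requirement says that $Cl(\beta)$ meets $\Delta^+$, for some $\beta$ that does not depend on the reading. Each holds for all agents, and hence in the outcome. This gives (a) and (b). ∎

In view of Theorem 1, we speak only of admissibility in Sections 4.2 and 4.3.

### 4.2 Anonymous Rules

Call a reading *divergent* if no two of its arcs have the same head. A tree has one divergent reading for each choice of root, namely the orientation away from that root. A connected graph with exactly one cycle has two: the cycle is directed either way, and all other edges point away from it. A connected graph with more cycles has more edges than vertices, and so has none.

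**Theorem 2.** *An independent, anonymous and monotonic rule $F$ preserves admissibility iff there are divergent readings $P_1,\dots,P_{n-1}$ such that, for every profile, $F(\mathbf D)$ is the edgewise majority of*
$$D_1,\dots,D_n,P_1,\dots,P_{n-1}.$$

*Proof.* We have $W_a=\{C:|C|\ge n-p_a\}$ for integers $0\le p_a\le n-1$, and (1) gives $p_a+p_{-a}=n-1$. The coalitions winning for $a$ are the complements of the sets of size at most $p_a$. So $In(v)$ is backed iff sets of these sizes cannot cover $N$, that is, iff
$$\sum_{a\in In(v)}p_a\le n-1.\tag{2}$$
Moreover, $F$ is the majority rule with phantoms $P_1,\dots,P_{n-1}$ iff each arc $a$ lies in exactly $p_a$ of them. Divergent phantoms clearly yield (2).

Conversely, assume (2) for all $v$. Form a bipartite multigraph on $E$ and $V$ by joining $\{u,v\}$ to $v$ with $p_{uv}$ parallel links, for each arc $uv$. Members of $E$ have degree exactly $n-1$, and members of $V$ have degree at most $n-1$. By König's theorem [13], a bipartite multigraph of maximum degree $k$ has a proper edge colouring with $k$ colours. So colour the links properly with $n-1$ colours.

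Each member of $E$ meets each colour exactly once. Let $P_j$ direct it towards the vertex to which it is linked in colour $j$. Each vertex meets that colour at most once, so $P_j$ is divergent. Each arc $a$ lies in exactly $p_a$ of the $P_j$. ∎

**Corollary 1.** *Let $G$ be a pseudoforest with $c$ components that contain a cycle, and with tree components on $m_1,\dots,m_t$ vertices. The number of independent, anonymous and monotonic rules that preserve admissibility is*
$$n^{c}\prod_{j=1}^{t}\binom{m_j+n-2}{n-1}.$$

*Proof.* Components can be treated separately. On a tree, the number of phantoms rooted at $v$ is $n-1-\sum_{a\in In(v)}p_a$. So rules correspond bijectively to multisets of $n-1$ vertices. On a component with a cycle, they correspond to the number of phantoms, between $0$ and $n-1$, that direct the cycle a given way. ∎

Two special cases are worth noting. For odd $n$, plain majority has $p_a=(n-1)/2$, so by (2) it preserves admissibility iff $G$ has maximum degree at most two. Next, suppose that every argument supports at most one other, as in Example 1. Then the reading in which all supports are necessary is divergent. Taking it for every phantom gives a simple preserving rule: *a support is necessary unless everybody reads it as deductive*.

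### 4.3 Support Graphs with Several Cycles

Call a component *polycyclic* if it has more than one cycle. Its *core* is what remains after repeatedly deleting vertices of degree one.

**Theorem 3.**

*(i) If an independent rule preserves admissibility, then each polycyclic component has an agent who dictates every edge of its core.*

*(ii) Some independent rule preserves admissibility and has no dictated edge outside these cores. If $G$ is a pseudoforest, it can be chosen anonymous.*

*Proof.* (i) The core $H$ is connected, has minimum degree at least two, and has a vertex of degree at least three. For each path $u,v,w$ in $H$, the set $\{uv,wv\}$ is backed by Theorem 1. So Lemma 2(i) gives
$$W_{uv}\subseteq W_{vw}.\tag{3}$$

Fix $C\subseteq N$, and let $S$ be the set of arcs $a$ of $H$ with $C\in W_a$. Let $i_v$ and $o_v$ count the arcs of $S$ entering and leaving $v$. By (3), $i_v=1$ implies $o_v\ge\deg_H(v)-1\ge1$, and $i_v\geq2$ implies $o_v=\deg_H(v)$. Thus $o_v\ge i_v$ for all $v$. Both sums equal $|S|$, so $o_v=i_v$ for all $v$. There are three cases.

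- If $i_v=0$, no edge at $v$ carries an arc of $S$.
- If $i_v=1$, then $\deg_H(v)=2$ and each edge at $v$ carries exactly one.
- If $i_v\ge2$, each edge at $v$ carries two.

As $H$ is connected, all its edges carry the same number of arcs of $S$. This number is not one, because some vertex has degree at least three. So $S$ contains all arcs of $H$ or none.

Since $C$ was arbitrary, all arcs of $H$ have the same family $W$. By (1), $W$ contains exactly one of each complementary pair. Theorem 1(d) at a vertex of degree at least three shows that any three members of $W$ intersect. Lemma 2(ii) gives $W=W^d$.

(ii) Let agent 1 dictate the cores of the polycyclic components. Give every other edge a default direction. In a polycyclic component this points away from the core, and in any other component it is taken from a fixed divergent reading. Adopt the default as soon as one agent holds it. No such edge is dictated, since $n\ge 2$.

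To check Theorem 1(d), we may ignore arcs whose only winning coalition is $N$. What remains of $In(v)$ is either at most one arc or a set of arcs dictated by agent 1. In both cases it is backed. On a pseudoforest, this rule is anonymous. ∎

### 4.4 Local Rules

Theorem 3 might be blamed on independence, which hides from each decision even the votes on adjacent supports. We show that a wider view does not help, as long as the girth is too large for any decision to see a whole cycle.

**Theorem 4.** *Let $G$ have girth at least $2r+2$, and let $F$ be an $r$-local rule that creates no sinks. Then some independent rule $F^*$ preserves admissible and set-stable extensions and has every symmetry of $F$.*

*Proof.* For an arc $uv$ and $k\ge0$, let the *layer* $L_k(uv)$ consist of the last edges of the paths with $k+1$ edges that begin $v,u,\dots$ Thus $L_0(uv)$ contains just $\{u,v\}$, and the later layers lie behind the tail $u$. Layers have three properties.

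- **(L1)** Every edge at distance $k\ge 1$ from $\{u,v\}$ lies in $L_k(uv)\cup L_k(vu)$.
- **(L2)** For fixed $v$, the layers $L_k(wv)$, with $w$ a neighbour of $v$ and $0\le k\le r$, are pairwise disjoint.
- **(L3)** For $k\ge1$, $L_k(vw)$ is included in the union of the layers $L_{k-1}(uv)$ over the neighbours $u\ne w$ of $v$.

Properties (L1) and (L3) follow from the definition. If (L2) failed, two different paths from $v$, each with at most $r+1$ edges, would have the same last edge. Their union would contain a cycle and have at most $2r+1$ edges, contradicting the girth.

*The games.* For an arc $uv$ and $C\subseteq N$, two players, Head and Tail, play a game $\Gamma(uv,C)$. The ballot on $\{u,v\}$ is fixed so that exactly the agents in $C$ hold $uv$. In round $k=1,\dots,r$, first Head chooses ballots on $L_k(vu)$, and then Tail chooses ballots on $L_k(uv)$.

By (L2) and (L3), no edge receives two ballots. By (L1) and locality, the play determines how $F$ directs $\{u,v\}$. Tail wins if $F$ adopts $uv$. Let $U_a$ be the family of coalitions $C$ for which Tail has a winning strategy in $\Gamma(a,C)$. By unanimity, $N\in U_a$ and $\emptyset\notin U_a$.

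*Step 1: if $C\notin U_{uv}$, then $N\setminus C\in U_{vu}$.* The game $\Gamma(uv,C)$ is finite and of perfect information, so Head has a winning strategy. This strategy fills the layers $L_k(vu)$ and forces $F$ to adopt $vu$. In $\Gamma(vu,N\setminus C)$, the initial ballot is the same and these layers belong to Tail, who moves second in each round. Tail wins by following Head's strategy, ignoring each move of the opponent until the next round.

*Step 2: if $C_w\in U_{wv}$ for each neighbour $w$ of $v$, then $\bigcap_wC_w\ne\emptyset$.* Fix a winning strategy for Tail in each game $\Gamma(wv,C_w)$. We play these strategies against one another. At stage 0, let exactly $C_w$ hold $wv$, for each $w$.

Before stage $k$, where $1\le k\le r$, all layers $L_j(uv)$ with $u$ a neighbour of $v$ and $j<k$ have ballots. By (L3), so do $L_1(vw),\dots,L_k(vw)$, for each $w$. Regard these ballots as Head's first $k$ moves in $\Gamma(wv,C_w)$, and place Tail's reply on $L_k(wv)$. By (L2), no edge is assigned twice. After stage $r$, fill the remaining edges arbitrarily.

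For each $w$, the resulting profile contains a play of $\Gamma(wv,C_w)$ in which Tail follows her winning strategy. So $F$ adopts every arc $wv$, and $v$ is a sink of the outcome. Hence $v$ is a sink for some agent, who lies in every $C_w$.

*Step 3: the independent rule.* Choose one arc $a$ on each edge, and define $F^*$ by
$$W_a=U_a,\qquad W_{-a}=\{C:N\setminus C\notin U_a\}.$$
This is a unanimous independent rule. By Step 1, $W_b\subseteq U_b$ for every arc $b$. By Step 2, every $In(v)$ is backed, so Theorem 1 applies.

Finally, let $\pi$ be a symmetry of $F$. Renaming the agents in all ballots turns winning strategies for $\Gamma(a,C)$ into winning strategies for $\Gamma(a,\pi(C))$. So every $U_a$ is invariant under $\pi$, and $\pi$ is a symmetry of $F^*$. ∎

We can now answer the question of Section 1. The case $r=0$ below covers independent rules on all support graphs.

**Theorem 5.** *Let $r\ge0$, let $G$ have girth at least $2r+2$, and let $\sigma$ be the admissible or the set-stable semantics. An anonymous $r$-local rule preserving $\sigma$ exists iff $G$ is a pseudoforest. If $G$ is not a pseudoforest, every $r$-local rule preserving $\sigma$ has an agent who is fixed by all its symmetries.*

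*Proof.* For pseudoforests, use Theorems 3(ii) and 1. Otherwise, let $F$ be $r$-local and preserve $\sigma$. Lemma 3 and Theorem 4 give an independent rule $F^*$. By Theorem 3(i), some arc has the family $W^d$ under $F^*$. Every symmetry of $F$ leaves $W^d$ invariant, and so fixes $d$. As $n\ge2$, $F$ is not anonymous. ∎

The impossibility uses only the one debate of Lemma 3, so it also applies to rules tailored to that debate's attacks. It also persists if a rule may discard disputed supports. Indeed, completing its outcome with fixed default directions keeps locality and all symmetries, and adds no sinks.

The radius in Theorem 5 is optimal for every even girth.

**Theorem 6.** *For $r\ge2$, let $G$ consist of three internally disjoint paths of $r$ edges with the same two ends, so that its girth is $2r$. Some anonymous $r$-local rule preserves all six semantics. No anonymous $(r-1)$-local rule preserves admissible or set-stable extensions.*

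*Proof.* Fix a linear order on readings, and return the least reading submitted. This rule is unanimous and anonymous, and preserves every semantics. Any two edges lie on a common cycle of length $2r$, so the rule is $r$-local. The second claim follows from Theorem 5, since $G$ is polycyclic. ∎

On these graphs, an anonymous preserving rule therefore needs a radius that covers the entire support graph.

### 4.5 Preferred, Complete, Well-founded, and Ideal Extensions

For these semantics, dictatorship results are known when agents choose attacks or supports freely [5, 6, 14]. We show that, with one exception, disagreement on interpretation alone is enough.

Call a set of arcs a *funnel* if its arcs have distinct tails and form no directed cycle, not even of length two. Two constructions below use a *blocking cycle*. This consists of new assumptions $y_1,y_2,y_3$, where $y_1$ attacks $y_2$, $y_2$ attacks $y_3$, $y_3$ attacks $y_1$, and nothing else attacks them. Defending $y_j$ requires the assumption that $y_j$ attacks, so no admissible set contains any $y_j$. Consequently, no admissible set defends a $y_j$ or anything attacked by $y_1$.

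**Lemma 4.** *If an independent rule preserves preferred, complete, well-founded or ideal extensions, then every funnel is backed.*

*Proof.* Let $P$ be a non-empty funnel, and let $S$ be its set of tails. Add to $V$ a blocking cycle and assumptions $z$ and $x$. Let $y_1$ attack each member of $S$, let each member of $S$ attack $x$, and let $z$ attack each member of $V\setminus S$.

Since $z$ is unattacked, every admissible set is included in $\{z,x\}$. If $Cl(s)\subseteq S$ for some $s\in S$, the admissible sets are $\emptyset$ and $\{z\}$. Otherwise they are $\emptyset$, $\{z\}$ and $\{z,x\}$. In both cases the largest is the unique extension under each of the four semantics. So $\{z\}$ is an extension iff $Cl(s)\subseteq S$ for some $s\in S$.

Suppose that coalitions $C_a\in W_a$, for $a\in P$, have empty intersection. Let exactly $C_a$ hold each $a\in P$. Each agent then rejects some arc of $P$. As $P$ is acyclic, she rejects an arc $uv\in P$ such that she holds all arcs of $P$ entering $u$. Let her direct towards $u$ all edges at $u$ that carry no arc of $P$, and complete her reading arbitrarily. Then $u\in S$ is a sink for her, so $\{z\}$ is an extension for her.

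The outcome includes $P$. Following the arcs of $P$ leads from every $s\in S$ to $V\setminus S$. So $\{z\}$ is not an extension in the outcome, a contradiction. ∎

**Theorem 7.** *Let $G$ have at least four edges.*

*(i) An independent rule preserves preferred, ideal or well-founded extensions iff it is a dictatorship.*

*(ii) If $G$ is not a star, the same holds for complete extensions.*

*(iii) If $G$ is a star, some anonymous independent rule preserves complete extensions.*

*Proof.* Dictatorships preserve every semantics. For the converses, let $F$ be independent and preserve the semantics in question.

*Suppose that $G$ is not a star.* Then it has two disjoint edges $e$ and $f$. Any arc on $e$ forms a funnel with any arc on $f$. By Lemmas 4 and 2(i), all four arcs have the same family $W$. By (1), $W$ contains exactly one of each complementary pair.

Let $c$ be an arc on any third edge. The three edges form a forest. Direct each of its trees towards a root, taking the head of $c$ as the root of its tree. This gives a funnel containing $c$. Hence
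$$B\cap B'\cap C\ne\emptyset\qquad\text{for all }B,B'\in W,\ C\in W_c.\tag{4}$$
It follows that $N\setminus(B\cap B')\notin W_c$, so $B\cap B'\in W_{-c}$. Applying (4) to $-c$ shows that any three members of $W$ intersect. Thus $W=W^d$ for some $d$.

Taking $B=B'=\{d\}$ in (4), we see that $d$ belongs to every member of $W_c$, and likewise of $W_{-c}$. By (1), $W_c=W^d$. So $d$ dictates all edges. This proves (ii), and (i) for non-stars.

*Suppose that $G$ is a star,* with centre $o$ and set of leaves $Y=\{\ell_1,\dots,\ell_k\}$. The set of inward arcs is a funnel, so it is backed. To treat the outward arcs, we give debates in which a fixed set is an extension iff $Y$ is not closed.

- *Preferred and ideal.* Add a blocking cycle and assumptions $w_1,\dots,w_k$. Let $y_1$ attack $o$ and every $w_j$. Let $\ell_j$ attack $w_j$, and let $w_j$ attack $\ell_{j+1}$, with indices modulo $k$. An admissible set contains only leaves, and contains $\ell_j$ whenever it contains $\ell_{j+1}$. The admissible sets are therefore $\emptyset$ and, when it is closed, $Y$. So $\emptyset$ is preferred, and likewise ideal, iff $Y$ is not closed.
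- *Well-founded.* Add assumptions $p$ and $q$ that attack each other, and let $p$ attack $o$. The set $V\cup\{q\}$ is always complete, and every complete extension includes $Y$. If $Y$ is closed, it is complete. Otherwise every complete extension contains $o$, hence $q$, and so equals $V\cup\{q\}$. Thus $V\cup\{q\}$ is well-founded iff $Y$ is not closed.

Now $Y$ is closed exactly when all edges point outwards. So whenever $F$ adopts all outward arcs, some agent holds them all. That is, the set of outward arcs is backed too.

For distinct leaves $\ell$ and $\ell'$, Lemma 2(i) now gives both $W_{\ell o}\subseteq W_{o\ell'}$ and $W_{o\ell'}\subseteq W_{\ell o}$. As there are at least three leaves, all arcs have the same family $W$. Any three members of $W$ intersect, since the inward arcs are backed. By (1) and Lemma 2(ii), $F$ is a dictatorship. This completes (i).

For (iii), direct an edge outwards as soon as one agent does. This rule preserves admissibility by Theorem 2. Let $\Delta$ be complete for all agents, and suppose that it defends $\alpha$ in the outcome $D$. For each vertex outside $\Delta^+$ that reaches $\Delta^+$ in $D$, choose the first arc of a shortest such path.

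At most one chosen arc is outward, and all agents hold the inward ones. So some agent $i$ holds all chosen arcs. Every assumption that reaches $\Delta^+$ in $D$ then does so in $D_i$. By Lemma 1, $\Delta$ defends $\alpha$ for agent $i$, and hence $\alpha\in\Delta$. ∎

## 5 Conclusion

We have studied agents who share a debate and differ only on the interpretation of its supports. For admissible and set-stable extensions, the cycles of the support graph decide what independent rules can achieve (Theorems 1 and 3). Pseudoforests admit anonymous rules, and the monotonic ones are majority votes with divergent phantoms (Theorem 2). The core of any component with two or more cycles has a dictator. Consulting the votes within distance $r$ does not restore anonymity when the girth is at least $2r+2$, although it can at girth $2r$ for $r\ge2$ (Theorems 4–6). With at least four supports, the remaining semantics force independent rules to be dictatorships, apart from complete extensions on stars (Theorem 7).

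Several questions remain open. We have not determined the least radius that permits an anonymous preserving rule on an arbitrary graph, nor whether Theorem 5 extends to girth $2r+1$. Our rules must work for all attack relations, and a particular debate may admit more rules; the complexity of recognising such debates is unknown to us. Finally, rules with several premises would replace the support graph by a hypergraph, and it would be interesting to know what then takes the place of pseudoforests.
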